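# On the Entropy Bound for Edge Deletion in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Chan and Darwiche bounded the KL–divergence between the posteriors of a Bayesian network before and after edges are deleted, and gave conditions under which their bound is exact. We prove the bound and its equality case together, by comparing the two networks on one world at a time. The argument uses no decomposition of the divergence over families, no auxiliary variables and no information-theoretic inequality. It extends to arbitrary sets of deleted edges and to more general weights, and yields a necessary and sufficient condition for equality.

## 1 INTRODUCTION

The cost of jointree inference in a Bayesian network grows exponentially with treewidth [Lauritzen and Spiegelhalter, 1988]. Deleting edges can lower this cost, but it also changes the posterior distribution. Choi, Chan and Darwiche [2005] proposed compensating for a deleted edge by averaging over the lost parent, with its posterior as the weights. Their main theorem bounds the resulting KL–divergence by a ratio term for the evidence plus one posterior entropy for each deleted edge. It also identifies a class of networks for which the bound is exact.

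We know of two earlier routes to this bound. The original proof decomposes the divergence over the families of the network and estimates the pieces, with a second calculation for equality. The other route, implicit in [Choi and Darwiche, 2006], computes the divergence in an enlarged network and then appeals to monotonicity under marginalization. Both begin by deriving an exact formula for a divergence.

That stage can be omitted. A single inequality between the two probabilities of a world, read off from the chain rule, gives the whole theorem upon taking logarithms and averaging. The estimate behind it, that a sum of nonnegative terms is at least any one of them, is already in the original proof. The simplification comes from applying it before the divergence is formed.

Section 2 recalls the deletion rule, and Section 3 states the theorem and the idea of the proof. Section 4 gives an extension that covers iteratively computed weights. Section 5 compares the argument with earlier ones, and Section 6 concludes. Complete proofs and an example are in the appendices.

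## 2 DELETING EDGES

Let $N$ be a Bayesian network over finitely many finite-valued variables, inducing a distribution $Pr$. A *world* $w$ assigns a value to every variable. By the chain rule, $Pr(w)$ is the product of the entries that $w$ selects, one from each conditional probability table (CPT).

Fix evidence $\mathbf e$ with $Pr(\mathbf e)>0$, and call a world *possible* if $Pr(w|\mathbf e)>0$. For an edge $Y\to X$, write $\mathbf U$ for the other parents of $X$, and $\theta_{x|y\mathbf u}$ for the entries of the CPT of $X$.

**Definition 1 (Edge Deletion [Choi et al., 2005])** *To delete $Y\to X$ given $\mathbf e$, remove the edge and give $X$ the CPT*

$$\theta'_{x|\mathbf u}\stackrel{def}{=}\sum_{y'}\theta_{x|y'\mathbf u}\,Pr(y'|\mathbf e).\tag{1}$$

*No other CPT changes. When several edges are deleted, all weights $Pr(y'|\mathbf e)$ are taken from the original network.*

We write $N'$ for the resulting network and $Pr'$ for its distribution. Sums and products indexed by $Y\to X$ range over the deleted edges.

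## 3 QUALITY OF APPROXIMATION

The divergence and the entropy are

$$KL(Pr(.|\mathbf e),Pr'(.|\mathbf e))\stackrel{def}{=}\sum_{w}Pr(w|\mathbf e)\log\frac{Pr(w|\mathbf e)}{Pr'(w|\mathbf e)},$$

$$ENT(Y|\mathbf e)\stackrel{def}{=}\sum_y Pr(y|\mathbf e)\log\frac1{Pr(y|\mathbf e)}.$$

Here and below, terms of zero posterior weight are omitted.

### 3.1 THE BOUND

The following is Theorem 3 of [Choi et al., 2005]. Theorems 1 and 2 of that paper are its two assertions for a single edge.

**Theorem 1** *Delete any set of edges from $N$ according to Definition 1, no two of them entering the same node. Then $Pr'(\mathbf e)>0$ and*

$$KL(Pr(.|\mathbf e),Pr'(.|\mathbf e))\le\log\frac{Pr'(\mathbf e)}{Pr(\mathbf e)}+\sum_{Y\to X}ENT(Y|\mathbf e).\tag{2}$$

*Equality holds if, for each deleted edge $Y\to X$ and all $x,y,y',\mathbf u$:*

- **(C1)** $\theta_{x|y\mathbf u}\in\{0,1\}$;
- **(C2)** $\theta_{x|y\mathbf u}=\theta_{x|y'\mathbf u}=1$ *implies* $y=y'$.

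### 3.2 COMPARING A SINGLE WORLD

A possible world $w$ gives the lost parent $Y$ a value $y$, and so singles out one term of the sum (1). Keeping only that term for each deleted edge gives

$$Pr'(w)\ \ge\ Pr(w)\prod_{Y\to X}Pr(y|\mathbf e).\tag{3}$$

The bound (2) is the posterior average of the logarithm of (3), rearranged. Conditions (C1) and (C2) ensure that all the discarded terms are zero.

## 4 GENERAL WEIGHTS AND FIXED POINTS

The argument does not depend on how many parents a node loses, or on the weights being true posteriors. Delete any set of edges, and attach to each deleted edge $Y\to X$ a distribution $q_{YX}$ over the values of $Y$. If $X$ loses the parents $\mathbf Y$ and keeps the parents $\mathbf U$, put

$$\theta'_{x|\mathbf u}\stackrel{def}{=}\sum_{\mathbf y'}\theta_{x|\mathbf y'\mathbf u}\,q_X(\mathbf y'),\qquad q_X(\mathbf y)\stackrel{def}{=}\prod_{Y\in\mathbf Y}q_{YX}(y).\tag{4}$$

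Call the weights *admissible* if $q_{YX}(y)>0$ whenever $Pr(y|\mathbf e)>0$.

**Theorem 2** *Let $N'$ be given by (4), with admissible weights. Then $Pr'(w)>0$ for every possible world $w$, and*

$$KL(Pr(.|\mathbf e),Pr'(.|\mathbf e))\le\log\frac{Pr'(\mathbf e)}{Pr(\mathbf e)}+\sum_{Y\to X}\sum_yPr(y|\mathbf e)\log\frac1{q_{YX}(y)}.$$

*Equality holds if and only if every node $X$ that loses a parent satisfies*

$$\theta_{x|\mathbf y'\mathbf u}\,q_X(\mathbf y')=0\quad\text{whenever } Pr(x\mathbf y\mathbf u|\mathbf e)>0\text{ and }\mathbf y'\ne\mathbf y.\tag{5}$$

With $q_{YX}=Pr(Y|\mathbf e)$, rule (4) is repeated application of Definition 1. Thus (2) holds without the limit of one deleted edge per node, and (5) says exactly when it is tight. Determinism is not necessary for tightness, as Appendix B shows.

Since true posteriors are usually unavailable, Choi et al. [2005] also search for a fixed point. They start from uniform weights and repeatedly replace them by the posteriors of the current approximate network. Uniform weights are admissible, and the first assertion of Theorem 2 shows that each update preserves admissibility. The theorem therefore applies at every iteration. It applies to a limit of the iteration provided the limiting weights are admissible.

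## 5 PREVIOUS WORK

Kjærulff [1994] and van Engelen [1997] studied the removal of dependencies through the divergence between prior distributions, which for their constructions is a conditional mutual information. The evidence-based rule and Theorem 1 are due to Choi et al. [2005].

The proof in [Choi et al., 2005] first regroups the sum over worlds by instantiations $xy\mathbf u$ of a family. This gives an exact expression for the divergence (their Theorem 4), which is derived again for several edges. It then applies the estimate $\log(\theta'_{x|\mathbf u}/\theta_{x|y\mathbf u})\ge\log Pr(y|\mathbf e)$ and sums out $x$ and $\mathbf u$. For equality, it evaluates the exact expression for one edge using the conditionals $Pr(x|y\mathbf u\mathbf e)$, and leaves several edges to analogy. We keep their estimate, which is (6) below. The family decomposition, its extension and the separate evaluation for equality are no longer needed.

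Choi and Darwiche [2006] insert a clone of the parent into each edge to be deleted, and compute the divergence over the enlarged set of variables (their Lemma 1). They note that marginalizing out the clones cannot increase it (their Equation 3). Choosing the true posteriors as the clone priors, and making their auxiliary evidence vacuous, gives (2). Other priors give the inequality of Theorem 2, so we do not claim that inequality as new. This route requires the enlarged network, the exact formula and the monotonicity of KL–divergence. Recovering all of Theorem 1 would also require an analysis of when monotonicity is tight. The proof here uses none of these steps.

Inequality (3) has close relatives. For clones with uniform priors, it follows from Lemma 1 of [Choi et al., 2007], which is used there to bound the probability of a most probable explanation. Bounding a mixture below by one weighted component is also the standard way of comparing Bayesian and two-part codes [Grünwald, 2004].

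## 6 CONCLUSION

The entropy bound for edge deletion is the average of an inequality that holds in every possible world. Proving that inequality first reduces the theorem to keeping one term of each sum, multiplying and averaging. Since discarding terms is the only loss, the same steps also determine exactly when the bound is attained.

**References**

[Choi et al., 2005] Arthur Choi, Hei Chan, and Adnan Darwiche. On Bayesian network approximation by edge deletion. In *UAI*, pages 128–135, 2005. arXiv:1207.1370.

[Choi et al., 2007] Arthur Choi, Mark Chavira, and Adnan Darwiche. Node splitting: A scheme for generating upper bounds in Bayesian networks. In *UAI*, 2007. arXiv:1206.5251.

[Choi and Darwiche, 2006] Arthur Choi and Adnan Darwiche. A variational approach for approximating Bayesian networks by edge deletion. In *UAI*, pages 80–89, 2006. arXiv:1206.6817.

[Grünwald, 2004] Peter Grünwald. A tutorial introduction to the minimum description length principle. arXiv:math/0406077, 2004.

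[Kjærulff, 1994] Uffe Kjærulff. Reduction of computational complexity in Bayesian networks through removal of weak dependences. In *UAI*, pages 374–382, 1994.

[Lauritzen and Spiegelhalter, 1988] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society, Series B*, 50(2):157–224, 1988.

[van Engelen, 1997] Robert A. van Engelen. Approximating Bayesian belief networks by arc removal. *PAMI*, 19(8):916–920, 1997.

## A PROOFS

**Proof of Theorem 1.** Fix a possible world $w$. For each deleted edge, let $x,y,\mathbf u$ be the values assigned by $w$. Keeping only the term $y'=y$ in (1) gives

$$\theta'_{x|\mathbf u}\ \ge\ \theta_{x|y\mathbf u}\,Pr(y|\mathbf e).\tag{6}$$

The other CPTs are unchanged, so the chain rule yields

$$Pr'(w)\ \ge\ Pr(w)\prod_{Y\to X}Pr(y|\mathbf e).$$

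The right side is positive because $w$ is possible. As $w$ agrees with $\mathbf e$, it follows that $Pr'(\mathbf e)>0$ and

$$\log\frac{Pr(w|\mathbf e)}{Pr'(w|\mathbf e)}\ \le\ \log\frac{Pr'(\mathbf e)}{Pr(\mathbf e)}+\sum_{Y\to X}\log\frac1{Pr(y|\mathbf e)}.$$

Averaging over possible worlds with weights $Pr(w|\mathbf e)$ gives (2).

Under (C1), the positive factor $\theta_{x|y\mathbf u}$ of $Pr(w)$ equals $1$. Then (C1) and (C2) force $\theta_{x|y'\mathbf u}=0$ for all $y'\ne y$. So (6) discards only zeros, and each displayed inequality, and hence (2), is an equality. △

**Proof of Theorem 2.** Fix a possible world $w$. For each node $X$ that loses a parent, keep the term of (4) that agrees with $w$:

$$\theta'_{x|\mathbf u}\ \ge\ \theta_{x|\mathbf y\mathbf u}\,q_X(\mathbf y).\tag{7}$$

The right side is positive because $w$ is possible and the weights are admissible. The chain rule gives $Pr'(w)\ge Pr(w)\prod_{Y\to X}q_{YX}(y)>0$. Hence $Pr'(\mathbf e)>0$ and

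$$\log\frac{Pr(w|\mathbf e)}{Pr'(w|\mathbf e)}\ \le\ \log\frac{Pr'(\mathbf e)}{Pr(\mathbf e)}+\sum_{Y\to X}\log\frac1{q_{YX}(y)}.$$

Averaging with weights $Pr(w|\mathbf e)$ proves the bound.

All factors multiplied and all averaging weights are positive. The bound is therefore an equality exactly when (7) is an equality for every such $X$ in every possible world, that is, when all discarded terms vanish. An instantiation $x\mathbf y\mathbf u$ occurs in a possible world exactly when $Pr(x\mathbf y\mathbf u|\mathbf e)>0$, so this is condition (5). △

## B EXAMPLE

Let $N$ consist of one edge $Y\to X$, with $Y$ uniform on $\{y,\bar y\}$ and empty evidence. Let $X$ be uniform on $\{1,2\}$ given $y$, and uniform on $\{3,4\}$ given $\bar y$. This CPT violates (C1) but satisfies (5).

Deleting the edge makes $X$ uniform on $\{1,2,3,4\}$ and independent of $Y$. Each of the four possible worlds has $Pr(w)=1/4$ and $Pr'(w)=1/8$, so the divergence is $\log2$. Since $Pr(\mathbf e)=Pr'(\mathbf e)=1$ and $ENT(Y|\mathbf e)=\log 2$, the bound (2) is attained by a CPT that is not deterministic.
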